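# Two-Sided Componentwise Bounds for Least Squares and the Moore–Penrose Inverse under Finite Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed and componentwise condition numbers of Cucker, Diao and Wei describe infinitesimal perturbations. We treat finite ones. Consider an $m\times n$ least squares problem of full column rank whose solution has no zero component. We give a randomized algorithm, polynomial in exact arithmetic, which with high probability bounds the worst-case error of every component for every perturbation size. In the range of sizes for which no component can change by more than half its value, the bound is tight up to rescaling the size by $O(n^5)$, independently of $m$ and of the data.

The proof rests on a condition number theorem: the length of that range equals, within factors $O(n)$, the distance to the nearest *complex* ill-posed problem. Neither the real distance nor the derivatives of order at most $n/2$ determine it, even up to factors depending on the dimensions. We prove corresponding results for full-rank Moore–Penrose inverses and underdetermined systems.

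**Outline**

1. Introduction
2. Preliminaries
3. Moore–Penrose inverse
4. Linear least squares problems
5. Full row rank and underdetermined systems
6. Examples and comparisons with previous work

## 1. Introduction

### 1.1 General considerations

A condition number is meant to tell how accurate a solution is when the data have a given, finite accuracy $\varepsilon$. For square linear systems the componentwise condition number $c$ does this. The identity $y-x=A^{-1}(\Delta b-\Delta A\,y)$ shows that, if $\varepsilon c<1$, the worst componentwise relative error lies between $\varepsilon c/(1+\varepsilon c)$ and $\varepsilon c/(1-\varepsilon c)$.

Cucker, Diao and Wei [7] found the exact mixed and componentwise condition numbers of least squares (LS) problems. They point out that these are first order quantities, and their bounds for unrestricted perturbations involve the unknown perturbed solution and residual.

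The restriction to first order turns out to be serious. In Section 6 we exhibit problems with a fixed componentwise condition number whose solutions lose all accuracy under arbitrarily small relative perturbations. We also show that the usual remedy, perturbing the two copies of $A$ in the augmented system independently, can be pessimistic by an unbounded factor.

Our purpose is to complete the formula of [7] to a computable bound that holds for finite perturbations and has a converse.

### 1.2 Main definitions and results

Absolute values and inequalities between matrices are entrywise. The transpose $M^{\mathrm T}$ is **never conjugated**, even if $M$ is complex.

Let $A\in\mathbb R^{m\times n}$ have rank $n$ and let $b\in\mathbb R^m$. Put
$$x=A^\dagger b,\qquad r=b-Ax,\qquad C=(A^{\mathrm T}A)^{-1},\qquad B=[A,b],\qquad p=n+1 .$$
Fix a nonnegative tolerance matrix $E\in\mathbb R^{m\times p}$. Relative perturbations correspond to $E=|B|$. For $\Delta=[\Delta A,\Delta b]$, let $x(\Delta)$ solve
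$$(A+\Delta A)^{\mathrm T}(A+\Delta A)\,x(\Delta)=(A+\Delta A)^{\mathrm T}(b+\Delta b).\tag{1}$$

**Definition 1.1.** (i) The *worst-case error* of the $k$th component is
$$\omega_k(\varepsilon)=\sup\{|x_k(\Delta)-x_k| : \Delta\text{ real},\ |\Delta|\le\varepsilon E\}.$$
We set $\omega_k(\varepsilon)=\infty$ if (1) is singular for some such $\Delta$.

(ii) If $x$ has no zero component, the *accuracy radius* is
$$R=\sup\{\varepsilon : \omega_k(\varepsilon)\le |x_k|/2\text{ for all }k\}.$$

(iii) Under the same assumption, call $\Delta$ *ill-posed* if (1) is singular or $x(\Delta)$ has a zero component. The *complex distance to ill-posedness* is
$$\delta=\inf\{\varepsilon:\text{some complex }\Delta\text{ with }|\Delta|\le\varepsilon E\text{ is ill-posed}\}.$$

Thus $\varepsilon<R$ is the range in which every component keeps a correct leading bit. The derivative computed in [7] gives $\omega_k(\varepsilon)=\gamma_k\varepsilon+O(\varepsilon^2)$, where
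$$\gamma_k=\sum_{i=1}^m\sum_{j=1}^n\big|A^\dagger_{ki}x_j-C_{kj}r_i\big|E_{ij}+\sum_{i=1}^m|A^\dagger_{ki}|E_{ip}.\tag{2}$$
For $E=|B|$, the mixed and componentwise condition numbers are $m^{\sf ls}=\max_k\gamma_k/\|x\|_\infty$ and $c^{\sf ls}=\max_k\gamma_k/|x_k|$.

In operation counts, an exact arithmetic operation, a comparison, and a sample from a truncated Gaussian distribution each have unit cost.

**Theorem 1.2.** *Let $\operatorname{rank}A=n$, let $x$ have no zero component, and let $0<\eta<1$. A randomized algorithm computes from $B$, $E$ and $\eta$ nonnegative coefficients for the functions*
$$U_k(\varepsilon)=\frac{\gamma_k\varepsilon+u_{k,2}\varepsilon^2+\dots+u_{k,2n}\varepsilon^{2n}}{1-d_1\varepsilon-\dots-d_{2n}\varepsilon^{2n}},\qquad k=1,\dots,n,$$
*read as $\infty$ where the denominator is not positive. They have the following properties.*

(a) *With probability at least $1-\eta$, we have $\omega_k(\varepsilon)\le U_k(\varepsilon)$ for all $k$ and all $\varepsilon\ge0$.*

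(b) *On every run, $U_k(\varepsilon/K)\le\omega_k(\varepsilon)$ for all $k$ and all $\varepsilon<R$.*

(c) *On every run, $U_k(\varepsilon)\le K^{2n}\omega_k(\varepsilon)$ for all $k$ and all $\varepsilon<R/K$.*

*One can achieve*

- *$K=O(n^5)$ with $n^{O(1)}m\log(2m)\log(2/\eta)$ operations, or*
- *$K=O\big(n\sqrt{mn\log(2mn)}\big)$ with $O(mn^2\log(2n/\eta))$ operations.*

*All implied constants are absolute.*

In particular, the $U_k$ determine $R$ within a factor $K$, with probability at least $1-\eta$. The number of bits to which the data must be known is therefore found up to an additive $O(\log 2n)$, however many observations there are.

Rescaling $\varepsilon$, as in (b), is the appropriate form of tightness. Proposition 4.4 shows that it is NP-hard to estimate $\omega_k(\varepsilon)$ itself within $2^{n^{1-c}}$ for any fixed $0<c<1$, while (c) achieves $2^{O(n\log 2n)}$.

Part (b) comes from the argument that also proves the following result.

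**Theorem 1.3.** *If $\operatorname{rank}A=n$ and $x$ has no zero component, then*
$$\frac{R}{32(n+1)}\le\delta\le 10\,n\,R .$$

The right inequality is a routine fact about zeros of polynomials. The left one is the substantial part, since a general rational function can be almost constant on a real box and still have complex poles arbitrarily near its center.

## 2. Preliminaries

### 2.1 From real to complex perturbations

The problems considered here share an algebraic property.

**Definition 2.1.** Let $\Delta$ be a matrix variable with $p$ columns. A finite family of quotients of real polynomials $x_k(\Delta)=N_k(\Delta)/D(\Delta)$ is *admissible* if:

1. $D(0)=1$, and $D$ and all $N_k$ have degree at most two in each column of $\Delta$;
2. for each column there is a $k$ such that $x_k:=x_k(0)\ne0$ and $N_k$ has degree at most one in that column.

Given $E\ge 0$, define $\omega_k$, $R$ and $\delta$ as in Definition 1.1. Here "singular" means $D(\Delta)=0$, and indices with $x_k=0$ are ignored in the definitions of $R$ and $\delta$. Put
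$$Y_k=N_k-x_kD,\qquad\text{so that}\qquad x_k(\Delta)-x_k=Y_k(\Delta)/D(\Delta).$$
We write $G^{[\ell]}$ for the homogeneous part of degree $\ell$ of a polynomial $G$.

**Lemma 2.2.** *Consider an admissible family and let $\varepsilon<R$. If $\Delta$ is real, $|\Delta|\le\varepsilon E$, and $\Delta$ has at most $s$ nonzero columns, then $0<D(\Delta)\le6^s$.*

*Proof.* The polynomial $D$ has no zero on the real box $|\Delta|\le\varepsilon E$, so it is positive there.

Fix a nonzero column of $\Delta$. Let $\Delta^0$ and $\Delta^-$ be obtained by replacing that column by zero and by its negative, respectively. Take the index $k$ that Definition 2.1 provides for this column, and put $G=N_k/x_k$. Since $\varepsilon<R$, we have $D/2\le G\le3D/2$ throughout the box. In particular $G(\Delta^-)>0$.

As $G$ is affine in the chosen column, $G(\Delta)+G(\Delta^-)=2G(\Delta^0)$. Hence
$$D(\Delta)\le2G(\Delta)\le4G(\Delta^0)\le6D(\Delta^0).$$
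Induction on $s$ finishes the proof. ∎

The next lemma applies, one column at a time, an averaging device familiar from the complexification of real polynomials [14].

**Lemma 2.3.** *Let $G$ have degree at most two in each of $p$ columns. Suppose that, for every $s$, we have $|G(\Delta)|\le6^sM$ for all real $|\Delta|\le\varepsilon E$ with at most $s$ nonzero columns. Then $|G(Z)-G(0)|\le M/2$ for all complex $Z$ with $|Z|\le\varepsilon E/(32p)$.*

*Proof.* Put $\tau=1/(32p)$ and write $Z=\tau W$, so that $|W|\le\varepsilon E$. For the $j$th column $W_j$ define
$$v_j(\theta)=\tfrac12\big(e^{-i\theta}W_j+e^{i\theta}\overline{W_j}\big),\qquad h(\theta)=2\tau e^{i\theta}+4\tau^2e^{2i\theta}.$$
The vector $v_j(\theta)$ is real and satisfies $|v_j(\theta)|\le\varepsilon E_j$.

Let $q$ be a polynomial of degree at most two in one column. In $q(v_j(\theta))$, the coefficient of $e^{-i\theta}$ is $q^{[1]}(W_j)/2$, and that of $e^{-2i\theta}$ is $q^{[2]}(W_j)/4$. Therefore
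$$q(\tau W_j)=q(0)+\int_0^{2\pi}h(\theta)\,q(v_j(\theta))\,\frac{d\theta}{2\pi}.$$

Applying this identity to each column in turn gives
$$G(Z)=\sum_{J\subseteq\{1,\dots,p\}}\int G(V_J)\prod_{j\in J}h(\theta_j)\frac{d\theta_j}{2\pi}.$$
Here $V_J$ has columns $v_j(\theta_j)$ for $j\in J$ and zero columns elsewhere. The empty set contributes $G(0)$.

With $\kappa=2\tau+4\tau^2$ we have $|h|\le\kappa$ and $6\kappa p\le51/128<0.4$. So the other terms sum in absolute value to at most
$$M\big((1+6\kappa)^p-1\big)\le M(e^{0.4}-1)\le M/2 .\qquad∎$$

**Theorem 2.4.** *Consider an admissible family and let $0<\varepsilon<R$. For every complex $Z$ with $|Z|\le\varepsilon E/(32p)$ and every $k$,*
$$|D(Z)-1|\le\tfrac12,\qquad |x_k(Z)-x_k|\le\omega_k(\varepsilon).\tag{3}$$
*For every complex $Z$ with $|Z|\le E$ and every $\ell\ge1$,*
$$|D^{[\ell]}(Z)|\le\frac12\Big(\frac{32p}{\varepsilon}\Big)^{\ell},\qquad |Y_k^{[\ell]}(Z)|\le\frac{\omega_k(\varepsilon)}2\Big(\frac{32p}{\varepsilon}\Big)^{\ell}.\tag{4}$$

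*Proof.* On the real box, $|Y_k|\le\omega_k(\varepsilon)D$. By Lemma 2.2, we may apply Lemma 2.3 to $D$ with $M=1$ and to $Y_k$ with $M=\omega_k(\varepsilon)$. Since $Y_k(0)=0$, we obtain $|D-1|\le1/2$ and $|Y_k|\le\omega_k(\varepsilon)/2$ for $|Z|\le\varepsilon E/(32p)$. This implies (3).

For (4), apply Cauchy's estimate to $z\mapsto D(zZ)-1$ and $z\mapsto Y_k(zZ)$ on the disc $|z|\le\varepsilon/(32p)$. ∎

**Corollary 2.5.** *If the polynomials of an admissible family have total degree at most $2d$, where $d\ge1$, then $R/(32p)\le\delta\le10dR$.*

*Proof.* Let $\varepsilon<R$. By (3), no complex $Z$ with $|Z|\le\varepsilon E/(32p)$ is ill-posed. This gives the left inequality.

For the right one, let $\delta'<\delta$ and $\tau=1/(10d)$, and take a real $\Delta$ with $|\Delta|\le\tau\delta'E$. Suppose $x_k\neq0$. The polynomials $D(z\Delta)$ and $N_k(z\Delta)/x_k$ equal $1$ at $z=0$ and have no zeros in $|z|\le1/\tau$. Their values at $z=1$ are thus positive and, by factorization, lie in $[(1-\tau)^{2d},(1+\tau)^{2d}]$. Since
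$$2d\ln\frac{1+\tau}{1-\tau}\le\frac{4d\tau}{1-\tau^2}\le\frac{0.4}{0.99}<\ln\frac32,$$
we get $x_k(\Delta)/x_k\in[2/3,3/2]$. Hence $R\ge\tau\delta'$. ∎

### 2.2 Random evaluation of polynomials

We use Pólya's inequality: if $q$ is a monic complex polynomial of degree $\ell\geq1$, then $\{z:|q(z)|\le s^\ell\}$ has area at most $\pi s^2$ (see [15, Chapter 5]).

**Lemma 2.6.** *Let $g\in\mathbb C^\nu$ have independent coordinates of density $e^{-|z|^2}/\pi$, conditioned on $\|g\|_\infty\le\sigma:=\sqrt{\ln(2\nu)}$. If $G$ is a homogeneous polynomial of degree $\ell\ge1$, then with probability at least $1/2$,*
$$2^\ell|G(g)|\ge\max_{\|\zeta\|_2=1}|G(\zeta)|.$$

*Proof.* Assume $G\ne0$, and let the maximum be attained at $v$.

First omit the conditioning. Write $g=zv+g'$, with $g'$ orthogonal to $v$ in the Hermitian inner product. Then $z$ is independent of $g'$ and has density at most $1/\pi$. For fixed $g'$, the polynomial $G(zv+g')/G(v)$ is monic of degree $\ell$ in $z$. Pólya's inequality with $s=1/2$ bounds the probability of failure by $1/4$.

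The conditioning event has probability at least $1-\nu e^{-\sigma^2}=1/2$, so conditioning at most doubles this bound. ∎

### 2.3 Barycentric spanners

**Lemma 2.7** (Awerbuch and Kleinberg [2]). *Let $\mathcal K\subset\mathbb R^d$ be compact and span $\mathbb R^d$. With polynomially many operations in $d$, and $O(d^2\log 2d)$ maximizations of linear functions over $\mathcal K$, one can find $d$ points of $\mathcal K$ such that every point of $\mathcal K$ is a linear combination of them with coefficients in $[-2,2]$.*

## 3. Moore–Penrose inverse

Let $\operatorname{rank}A=n$ and put $\tilde A=A+\Delta A$. Write $\tilde A^{k\leftarrow v}$ for $\tilde A$ with its $k$th column replaced by $v$. Cramer's rule gives
$$\big((\tilde A^{\mathrm T}\tilde A)^{-1}\tilde A^{\mathrm T}v\big)_k=\frac{\det(\tilde A^{\mathrm T}\tilde A^{k\leftarrow v})}{\det(\tilde A^{\mathrm T}\tilde A)}.\tag{5}$$

The function $\det(U^{\mathrm T}V)$ is linear in each column of $U$ and in each column of $V$. So both determinants in (5) have total degree at most $2n$, and degree at most two in each column. The numerator has degree at most one in the $k$th column and in $v$.

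Divide both determinants by $\det(A^{\mathrm T}A)$ and let $v$ run over the unit vectors. No row of $A^\dagger$ is zero, so the entries of the Moore–Penrose inverse form an admissible family with $n$ columns. Denote its accuracy radius and complex distance by $R_\dagger$ and $\delta_\dagger$.

**Theorem 3.1.** *Let $\operatorname{rank}A=n$.*

(a) *For every tolerance matrix, $R_\dagger/(32n)\le\delta_\dagger\le10nR_\dagger$.*

(b) *Suppose that $E=|A|$ and that $A^\dagger$ has no zero entry. Let $c=c_\dagger(A)$ be the componentwise condition number of [7]. Then*
$$\frac1{6c^4}\le R_\dagger\le\frac{8n}{c}.$$

*Proof.* Part (a) is Corollary 2.5. The upper bound in (b) is (4) with $\ell=1$, because $Y_k^{[1]}$ is the derivative of $x_k(\cdot)$ at $0$.

For the lower bound put $X=A^\dagger$, $P=AX$ and $Q=I-P$. The derivative of the Moore–Penrose inverse in the direction $F$ is [7]
$$L(F)=-XFX+CF^{\mathrm T}Q .$$
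By the definition of $c$, we have $|L(F)|\le c|X|$ whenever $|F|\le|A|$. Taking $F=A$ shows that $c\ge1$.

For a diagonal sign matrix $\Sigma$ we have $L(\Sigma A)=X\Sigma(I-2P)$. Optimizing the signs separately for each entry gives $|X||I-2P|\le c|X|$. Hence $|X||P|\le c|X|$ and $|X||Q|\le c|X|$.

Next, $XFX=-L(F)P$ and $CF^{\mathrm T}Q=L(F)Q$. Optimizing signs again,
$$|X||A||X|\le c^2|X|,\qquad |C||A^{\mathrm T}||Q|\le c^2|X|.\tag{6}$$

Let $\bar C=|X||X^{\mathrm T}|$, so that $|C|\le\bar C$. Since $|X^{\mathrm T}|\le|A||C|$, (6) yields $\bar C|A^{\mathrm T}||Q|\le c^4|X|$. Now set
$$M=\begin{bmatrix}I&A\\A^{\mathrm T}&0\end{bmatrix},\quad M^{-1}=\begin{bmatrix}Q&X^{\mathrm T}\\X&-C\end{bmatrix},\quad \mathcal E=\begin{bmatrix}0&|A|\\|A^{\mathrm T}|&0\end{bmatrix},\quad V=\big[\,|X|,\ \bar C\,\big].$$
The preceding inequalities give
$$V\mathcal E|M^{-1}|=\big[\,\bar C|A^{\mathrm T}||Q|+|X||A||X|,\ \ \bar C|A^{\mathrm T}||X^{\mathrm T}|+|X||A||C|\,\big]\le2c^4V .$$

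The entries of $V$ are positive, so the spectral radius of $\mathcal E|M^{-1}|$ is at most $2c^4$. For $|\Delta A|\le|A|/(6c^4)$, the Neumann series for the inverse of the perturbed $M$ therefore converges, and $A+\Delta A$ has full rank. The last block row of $|M^{-1}|$ is at most $V$, so the series gives
$$|(A+\Delta A)^\dagger-X|\le\sum_{\ell\ge1}3^{-\ell}|X|=|X|/2 .\qquad∎$$

Part (b) bounds the accuracy radius from below in terms of the first order number alone. Example 1 shows that no such bound exists for LS problems.

## 4. Linear least squares problems

We return to the notation of Section 1.2. Take $v=b+\Delta b$ in (5). Let $N_k$ and $D$ be its numerator and denominator divided by $\det(A^{\mathrm T}A)$. If $x$ has no zero component, this is an admissible family with $p=n+1$ columns, and Corollary 2.5 proves **Theorem 1.3**.

For Theorem 1.2 we estimate the homogeneous parts of $D$ and $Y_k$ by random evaluation. Sampling all entries independently loses a factor that grows with $m$. We avoid this by using the fact that $D$ and $Y_k$ depend only on the Gram matrix $(B+\Delta)^{\mathrm T}(B+\Delta)$.

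### 4.1 Compressing the set of perturbations

**Definition 4.1.** Let $\Lambda\ge1$. A linear map $S:\mathbb C^\nu\to\mathbb C^{m\times p}$ is a *$\Lambda$-compression* of $(B,E)$ if:

1. $|S\zeta|\le\|\zeta\|_\infty E$ for all $\zeta$;
2. for every real $\Delta$ with $|\Delta|\le E$, there is a $\zeta$ with $\|\zeta\|_2\le\Lambda$ such that
$$B^{\mathrm T}(S\zeta)=B^{\mathrm T}\Delta,\qquad (S\zeta)^{\mathrm T}(S\zeta)=\Delta^{\mathrm T}\Delta.$$

Let $\circ$ denote the entrywise product. The *trivial compression* $S\zeta=E\circ\mathsf{vec}^{-1}(\zeta)$ has $\nu=mp$ and $\Lambda=\sqrt{mp}$.

**Theorem 4.2.** *For $p\ge2$, every pair $(B,E)$ has a compression with $\nu\le9p^4$ and $\Lambda=14p^{7/2}$. It can be computed deterministically in $p^{O(1)}m\log(2m)$ operations.*

*Proof.* **Step 1: distributing the rows.** We borrow the round-robin procedure of fair division (see [5]). For each *type* $(j,k)$ with $1\le j\le k\le p$, introduce $4p+1$ players. These players give row $i$ the weight $w_{jk}(i)=E_{ij}E_{ik}$, and they weigh sets of rows additively. The total number of players is
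$$t=(4p+1)p(p+1)/2\le4p^3 .$$
Append zero rows to $B$ and $E$ until $t$ divides $m$. By property 1 of Definition 4.1, these rows can be discarded afterwards.

Order the players so that those of diagonal types $(j,j)$ come first. In each round, every player in turn takes an unclaimed row of largest weight for its type. The set of rows taken by a player is its *bundle*.

Let $H$ be the set of the $t$ rows taken in the first round, and put $W_{jk}=\sum_{i\notin H}w_{jk}(i)$. Then
$$w_{jk}(I)\ge W_{jk}/t\quad\text{for each bundle $I$ of type }(j,k),\tag{7}$$
$$w_{jj}(I)\ge w_{jj}(I')\quad\text{if $I$ has type $(j,j)$ and $I'$ has any off-diagonal type.}\tag{8}$$
For (7), a player's choice in one round weighs at least as much as each of the $t$ rows taken in the next round. For (8), the owner of $I$ chooses before the owner of $I'$ in every round.

**Step 2: the map $S$.** For each column $j$ let
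$$\mathcal B_j=\{v\in\mathbb R^m:|v|\le E_j,\ v_i=0\text{ for }i\in H\}.$$
A linear function is maximized over $B^{\mathrm T}\mathcal B_j$ by choosing the signs of the entries of $v$. Apply Lemma 2.7 in the span of this set. After padding with zero vectors, we obtain $v_{j1},\dots,v_{jp}\in\mathcal B_j$ such that every point of $B^{\mathrm T}\mathcal B_j$ is a combination of the $B^{\mathrm T}v_{ja}$ with coefficients in $[-2,2]$.

Let $\mathbf 1_I$ be the indicator vector of $I$, and consider three families of matrices:
$$E_{ij}e_ie_j^{\mathrm T}\ \ (i\in H),\qquad p^{-1}v_{ja}e_j^{\mathrm T}\ \ (a\le p),\qquad (E_j\circ\mathbf 1_I)e_j^{\mathrm T}\ \ (I\text{ a bundle}).$$
In each family $j$ runs from $1$ to $p$. In all there are $\nu=2tp+p^2\le9p^4$ matrices.

Let $S\zeta$ be one half of their linear combination with coefficients $\zeta$. The absolute values of the first two families sum to at most $E$, and those of the third sum to $E$. This proves property 1.

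Sorting the rows for each type and applying Lemma 2.7 for each column takes the stated number of operations. The remaining steps verify property 2 and are not part of the computation.

**Step 3: matching the linear term.** Let $\Delta$ be real with $|\Delta|\le E$. Keep its rows in $H$. Replace the rest of column $j$ by a combination of the $v_{ja}$, with coefficients in $[-2,2]$, that has the same image under $B^{\mathrm T}$.

The resulting real matrix $\Delta^0$ satisfies $B^{\mathrm T}\Delta^0=B^{\mathrm T}\Delta$ and $|\Delta^0|\le2pE$. Its coefficients in the first two families have squared norm at most $tp+4p^4$.

The rows in $H$ cancel in $\Gamma=\Delta^{\mathrm T}\Delta-(\Delta^0)^{\mathrm T}\Delta^0$. Hence
$$|\Gamma_{jk}|\le(1+4p^2)W_{jk}\le5p^2W_{jk}.\tag{9}$$

**Step 4: matching the quadratic term.** For each type $(j,k)$ choose a vector $g_{jk}=\sum_Ic_I\mathbf 1_I$, where $I$ runs over the bundles of that type, the $c_I$ are real, and $\sum_I c_I^2=1$. Require $E_j\circ g_{jk}$ and $E_k\circ g_{jk}$ to be orthogonal to all columns of $B$ and of $\Delta^0$. These are at most $4p$ homogeneous equations in $4p+1$ unknowns, so the choice is possible. By (7),
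$$s_{jk}:=(E_j\circ g_{jk})^{\mathrm T}(E_k\circ g_{jk})=\sum_Ic_I^2\,w_{jk}(I)\ge W_{jk}/t .\tag{10}$$

Let $j<k$. By (9) and (10), there is a real $\alpha_{jk}$ with $\alpha_{jk}^2s_{jk}=|\Gamma_{jk}|$ and $\alpha_{jk}^2\le5p^2t$. Put
$$\Delta^{jk}=\alpha_{jk}\big((E_j\circ g_{jk})e_j^{\mathrm T}+\operatorname{sign}(\Gamma_{jk})(E_k\circ g_{jk})e_k^{\mathrm T}\big).$$
The Gram matrix of $\Delta^{jk}$ has the entry $\Gamma_{jk}$ in positions $(j,k)$ and $(k,j)$. By (8), its entries in positions $(j,j)$ and $(k,k)$ are at most $5p^2t\,s_{jj}$ and $5p^2t\,s_{kk}$. All its other entries vanish.

Subtracting these Gram matrices from $\Gamma$ leaves a diagonal matrix $\Gamma'$. Each index $j$ occurs in $p-1$ off-diagonal types, so (9) and (10) give $|\Gamma'_{jj}|\le5p^3t\,s_{jj}$.

Choose $\alpha_{jj}$, real or *purely imaginary*, with $\alpha_{jj}^2s_{jj}=\Gamma'_{jj}$ and $|\alpha_{jj}|^2\le5p^3t$. Put
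$$\Delta^{jj}=\alpha_{jj}(E_j\circ g_{jj})e_j^{\mathrm T},\qquad Z=\Delta^0+\sum_{j\le k}\Delta^{jk}.$$
By construction, $B^{\mathrm T}\Delta^{jk}=(\Delta^0)^{\mathrm T}\Delta^{jk}=0$. Corrections of different types occupy disjoint sets of rows. Therefore $B^{\mathrm T}Z=B^{\mathrm T}\Delta$ and
$$Z^{\mathrm T}Z=(\Delta^0)^{\mathrm T}\Delta^0+\Gamma=\Delta^{\mathrm T}\Delta .$$

The coefficients of $Z$ in the three families have squared norm at most
$$tp+4p^4+p(p-1)\cdot5p^2t+p\cdot5p^3t\le11p^4t\le44p^7 .$$
Doubling them gives $Z=S\zeta$ with $\|\zeta\|_2\le14p^{7/2}$. ∎

The matrix $Z$ is in general not real. Theorem 2.4 is what allows us to compare values at such points with errors caused by real perturbations.

### 4.2 The algorithm and the proof of Theorem 1.2

Let $S:\mathbb C^\nu\to\mathbb C^{m\times p}$ be a $\Lambda$-compression. Put
$$\sigma=\sqrt{\ln(2\nu)},\qquad J=\lceil\log_2(2np/\eta)\rceil,\qquad K=128\,p\,\Lambda\sigma .$$
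The algorithm has two steps.

1. Draw independent vectors $g_1,\dots,g_J$ as in Lemma 2.6, and form $Z_s=Sg_s$.
2. Compute $u_{k,1}=\gamma_k$ from (2), and
$$d_\ell=(2\Lambda)^\ell\max_s|D^{[\ell]}(Z_s)|\quad(1\le\ell\le2n),$$
$$u_{k,\ell}=(2\Lambda)^\ell\max_s|Y_k^{[\ell]}(Z_s)|\quad(2\le\ell\le2n).$$

Write $d(\varepsilon)=\sum_\ell d_\ell\varepsilon^\ell$ and $u_k(\varepsilon)=\sum_\ell u_{k,\ell}\varepsilon^\ell$, so that $U_k=u_k/(1-d)$.

*Proof of (a).* Apply Lemma 2.6 to the $2np$ homogeneous polynomials $\zeta\mapsto G^{[\ell]}(S\zeta)$, where $G\in\{D,Y_1,\dots,Y_n\}$ and $1\le\ell\le2n$. With probability at least $1-2np\,2^{-J}\ge1-\eta$, all of them satisfy
$$\max_{\|\zeta\|_2\le\Lambda}|G^{[\ell]}(S\zeta)|\le(2\Lambda)^\ell\max_s|G^{[\ell]}(Z_s)|.$$
Assume that this event occurs.

Given a real $\Delta$ with $|\Delta|\le E$, take $\zeta$ from Definition 4.1. For every scalar $z$, the matrices $B+z\Delta$ and $B+zS\zeta$ have the same Gram matrix. Hence $G(z\Delta)=G(zS\zeta)$, and so $G^{[\ell]}(\Delta)=G^{[\ell]}(S\zeta)$.

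It follows that $|D^{[\ell]}(\Delta)|\le d_\ell$ and $|Y_k^{[\ell]}(\Delta)|\le u_{k,\ell}$. For $Y_k^{[1]}$ the inequality holds by (2).

By homogeneity, every real $\Delta$ with $|\Delta|\le\varepsilon E$ satisfies $D(\Delta)\ge1-d(\varepsilon)$ and $|Y_k(\Delta)|\le u_k(\varepsilon)$. If $d(\varepsilon)<1$, then (1) is nonsingular on this box and $\omega_k(\varepsilon)\le U_k(\varepsilon)$. Otherwise $U_k(\varepsilon)=\infty$.

*Proof of (b).* Let $0<\varepsilon<R$. Since $|Z_s|\le\sigma E$, the estimates (4) give
$$d_\ell\le\frac12\Big(\frac K{2\varepsilon}\Big)^\ell,\qquad u_{k,\ell}\le\frac{\omega_k(\varepsilon)}2\Big(\frac K{2\varepsilon}\Big)^\ell .$$
For $u_{k,1}=\gamma_k$ this follows directly from (4), because $2\Lambda\sigma\ge1$. Summing the geometric series, we get
$$d(\varepsilon/K)\le\tfrac12,\qquad u_k(\varepsilon/K)\le\tfrac12\omega_k(\varepsilon).\tag{11}$$
This proves (b).

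*Proof of (c).* Let $0<K\varepsilon<R$. Applying (11) at $K\varepsilon$ gives $d(\varepsilon)\le1/2$. Applying it at $\varepsilon$ gives
$$u_k(\varepsilon)\le K^{2n}u_k(\varepsilon/K)\le K^{2n}\omega_k(\varepsilon)/2 .$$
Together these imply (c).

*Cost.* Evaluating (2) takes $O(mn^2)$ operations. For a sample $Z$, the system (1) at $\Delta=zZ$ has the form
$$(H_0+zH_1+z^2H_2)\,x(zZ)=h_0+zh_1+z^2h_2,$$
and it is set up in $O(mn^2)$ operations. We have
$$D(zZ)=\det\left(I_{2n}-z\begin{bmatrix}-CH_1&-CH_2\\I&0\end{bmatrix}\right).$$
The coefficients of this polynomial are those of a characteristic polynomial, and they cost $O(n^3)$ operations.

The Taylor coefficients $\xi_\ell$ of $x(zZ)$ satisfy $H_0\xi_\ell=h_\ell-H_1\xi_{\ell-1}-H_2\xi_{\ell-2}$, with absent terms read as zero. Computing them up to order $2n$, and forming $Y_k(zZ)=D(zZ)(x_k(zZ)-x_k)$ for all $k$, costs another $O(n^3)$.

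Each sample thus costs $O(mn^2)$ operations once $Z$ is formed. Theorem 4.2 gives the first version of the theorem, with $K=O(n^{9/2}\sqrt{\log 2n})=O(n^5)$. The trivial compression gives the second. ∎

**Corollary 4.3.** *Let $\operatorname{rank}A=n$. Bounds with properties (a)–(c) can be computed in polynomially many operations for all entries of $A^\dagger$, with $R_\dagger$ in place of $R$ and $K=O(n^5)$. Zero entries of $A^\dagger$ are allowed.*

*Proof.* Run the algorithm for $b=e_1,\dots,e_m$, with zero tolerance on $b$ and failure probability $\eta/m$. The proof of (a) did not use that the components of $x$ are nonzero. The proofs of (b) and (c) used only (4), which holds for $\varepsilon<R_\dagger$ by Section 3. ∎

### 4.3 Why the perturbation size has to be rescaled

Suppose that an LS problem consists of a square system $F^{-1}y=F^{-1}\hat x$ and one more equation $a^{\mathrm T}y=\beta$. By the Sherman–Morrison formula, its solution is
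$$y=\hat x+\frac{\beta-a^{\mathrm T}\hat x}{1+\|F^{\mathrm T}a\|_2^2}\,FF^{\mathrm T}a.\tag{12}$$

**Proposition 4.4.** *Fix $0<c<1$. For rational $B$, $E$ and $\varepsilon$, with $E$ a general tolerance matrix, it is NP-hard to approximate $\omega_1(\varepsilon)$ within a factor $2^{n^{1-c}}$. This holds even if $x=(1,\dots,1)^{\mathrm T}$ and $\varepsilon<R/K$.*

*Proof.* Let $M$ be the Laplacian of a simple graph with $h\ge2$ vertices and at least one edge. Since $M$ is positive semidefinite,
$$\mu:=\max_{\|s\|_\infty,\|t\|_\infty\le1}|t^{\mathrm T}Ms|=\max_{s\in\{\pm1\}^h}s^{\mathrm T}Ms .$$
This is four times the size of a maximum cut. Approximating it within any constant factor below $17/16$ is NP-hard [10].

Take unknowns $\alpha_0,v_1,w_1,\alpha_1,\dots,v_L,w_L,\alpha_L$, with $\alpha_i\in\mathbb R$ and $v_i,w_i\in\mathbb R^h$. Then $n=1+L(2h+1)$, so $6\le n\le3hL$. The equations are
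$$\alpha_0=1,\qquad v_i-s_i\alpha_{i-1}=\mathbf 1,\qquad w_i-Mv_i=\mathbf 1,\qquad\alpha_i-t_i^{\mathrm T}w_i=1\qquad(1\le i\le L),$$
together with $\theta\alpha_L=1$. The entries of $s_i$ and $t_i$, and $\theta$, have nominal value $0$ and tolerance $1$. All other data are exact. Since $M\mathbf 1=0$, the nominal solution is $\mathbf 1$.

Write the first $n$ equations as $(I-G)y=\mathbf 1$ and put $F=(I-G)^{-1}$. The nominal value $G_0$ of $G$ satisfies $G_0^2=0$, so $\|(I-G_0)^{-1}\|_2\le1+h\le n$.

For $\varepsilon\le n^{-6}$ we have $\|G-G_0\|_2\le n\varepsilon$. Hence $\|F\|_2\le2n$ and $\|\hat x-\mathbf 1\|_2\le2n^{-3}$. In (12) we have $a=\theta e_n$ and $\beta=1$. The scalar factor there lies in $[1/2,2]$, and $\|FF^{\mathrm T}a\|_2\le4n^{-4}$. Thus $R\ge n^{-6}$.

The first row of $F$ is $e_1^{\mathrm T}$. So $\hat x_1=1$ and
$$(FF^{\mathrm T}a)_1=\theta F_{n1}=\theta\prod_{i=1}^Lt_i^{\mathrm T}Ms_i .$$
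Consequently $\omega_1(\varepsilon)$ is within a factor $2$ of $\varepsilon^{2L+1}\mu^L$.

Choose a positive rational $\varepsilon<n^{-6}/K$ of polynomial length, and let $L=h^{\lceil2/c\rceil}$. An estimate of $\omega_1(\varepsilon)$ within $2^{n^{1-c}}$ determines $\mu$ within the factor $2^{(1+n^{1-c})/L}$. This factor tends to $1$ as $h\to\infty$. ∎

## 5. Full row rank and underdetermined systems

For the Moore–Penrose inverse of a matrix of full row rank, Theorem 3.1 and Corollary 4.3 apply after transposition.

Minimum norm solutions need a separate check. Let $\operatorname{rank}A=m\le n$, and put $\tilde A=A+\Delta A$ and $\tilde b=b+\Delta b$. Define $\omega_k$, $R$ and $\delta$ using $x(\Delta)=\tilde A^{\mathrm T}(\tilde A\tilde A^{\mathrm T})^{-1}\tilde b$.

**Theorem 5.1.** *Let $\operatorname{rank}A=m$ and let $x=A^\dagger b$ have no zero component. Then*
$$\frac R{32(n+1)}\le\delta\le10\,m\,R .$$
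*Bounds with properties (a)–(c) of Theorem 1.2 can be computed in polynomially many operations, with $K=O\big(n\sqrt{mn\log(2mn)}\big)$ and $\gamma_k=\lim_{\varepsilon\to0}\omega_k(\varepsilon)/\varepsilon$.*

*Proof.* Let $J$ run over the sets of $m$ column indices. The Cauchy–Binet formula gives $\det(\tilde A\tilde A^{\mathrm T})=\sum_J\det(\tilde A_J)^2$. Together with the formula for the determinant of a rank-one update, it also gives
$$x_k(\Delta)\det(\tilde A\tilde A^{\mathrm T})=\det\big((\tilde A+\tilde be_k^{\mathrm T})\tilde A^{\mathrm T}\big)-\det(\tilde A\tilde A^{\mathrm T})=\sum_{J\ni k}\det\big((\tilde A^{k\leftarrow\tilde b})_J\big)\det(\tilde A_J).$$
The last sum has degree at most one in column $k$ and in $\tilde b$, and at most two in every other column. After division by $\det(AA^{\mathrm T})$, we have an admissible family of total degree at most $2m$. Corollary 2.5 gives the inequalities.

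The trivial compression reproduces $\Delta$ exactly, so with it Section 4.2 does not need the dependence on the Gram matrix. The values of the homogeneous parts, and hence also the $\gamma_k$, can be found by univariate interpolation. ∎

## 6. Examples and comparisons with previous work

### 6.1 Previous work

Componentwise analysis of square systems was developed by Skeel [19] and Rohn [16], and the terminology is that of Gohberg and Koltracht [9]. For LS problems, Arioli, Duff and de Rijk [1] and Björck [4] derived first order bounds from the augmented system. These amount to applying the triangle inequality inside (2). The exact first order term is due to Cucker, Diao and Wei [7], which is the closest earlier work and the starting point of this paper. The unrestricted bounds in [7] and [11] contain the perturbed solution and residual, so they cannot be evaluated from the data alone.

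Demmel [8] studied the general relation between conditioning and distance to ill-posedness. For square $A$, Rump [17] proved that the componentwise distance to singularity lies between $1/\rho$ and $(3+2\sqrt2)n/\rho$, where $\rho$ is the spectral radius of $|A^{-1}|E$. Zhang [21] recently improved the factor to $n$. Rump [18] also showed that such a reciprocal relation fails for real *symmetric* perturbations, and LS data perturb the augmented matrix symmetrically. Theorem 1.3 obtains a relation for LS by using a finite radius on one side and a complex distance on the other.

In interval analysis, the set of all $x(\Delta)$ is called the OLS-set. Deciding whether it is bounded is coNP-hard [6], and enclosure methods for overdetermined systems are surveyed in [12]. Random perturbation of regression data as a diagnostic goes back at least to Beaton, Rubin and Barone [3]. Kenney, Laub and Reese [13] gave statistical condition estimates with first order guarantees.

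We know of no earlier polynomial-time bound for finite componentwise LS perturbations that has a converse with constants independent of the data.

### 6.2 Examples

All examples use relative perturbations, $E=|B|$.

**Example 1: derivatives of low order do not determine $R$.** Let $n=2L$, with unknowns $v_1,w_1,\dots,v_L,w_L$. For $\lambda>0$, consider the $n+1$ equations
$$\lambda v_1=\lambda,\qquad w_i-v_i=0\ \ (i\le L),\qquad v_{i+1}-w_i+v_i=1\ \ (i<L),\qquad w_L-v_L=0 .$$
The solution is $\mathbf 1$ and the residual is zero. We claim that all derivatives of order at most $n/2$ with respect to the relative perturbations are independent of $\lambda$, while $R\to0$ as $\lambda\to0$.

Let $F$ be the inverse of the perturbed matrix of the first $n$ equations at $\lambda=1$. Let $a^{\mathrm T}$ be the perturbed last row, and put $\varphi=a^{\mathrm T}Fe_1$. The vector $\hat x$ does not depend on $\lambda$, and (12) becomes
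$$y=\hat x-(a^{\mathrm T}\hat x)\,\frac{FF^{\mathrm T}a+(\lambda^{-2}-1)\varphi Fe_1}{1+\|F^{\mathrm T}a\|_2^2+(\lambda^{-2}-1)\varphi^2}.$$

Under perturbations of size $\varepsilon$, the components of $Fe_1$ satisfy $w_i=(1+O(\varepsilon))v_i$ and $v_{i+1}=O(\varepsilon)v_i$. Hence $\varphi=O(\varepsilon^L)$. Also $a^{\mathrm T}\hat x=O(\varepsilon)$. So $\lambda$ affects only terms of order at least $L+1$.

Now fix $0<\varepsilon\le1$. Multiply by $1+\varepsilon$ the coefficient of $w_i$ in the equation for $v_{i+1}$, for each $i<L$, and the coefficient of $w_L$ in the last equation. Then $\varphi=\varepsilon^L$ and $a^{\mathrm T}\hat x\ge\varepsilon$. As $\lambda\to0$,
$$y_1\to1-a^{\mathrm T}\hat x/\varphi\le0 .$$
So $R\le\varepsilon$ for small $\lambda$, which proves the claim. In particular, $c^{\sf ls}$ and Björck's bound stay constant while $R\to0$.

For $L=1$ this is the familiar instability of stiffly weighted problems with dependent heavy rows (cf. [20]). In that case, every real perturbation of size less than $1$ preserves full rank and leaves $(A^{\mathrm T}A)^{-1}$ with positive entries. It also leaves $A^{\mathrm T}b$ a positive multiple of $e_1$, so the solution stays positive. The *real* distance to ill-posedness is therefore $1$, and Theorem 1.3 would be false for it.

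**Example 2: the true radius can be far from both classical predictions.** For large $W$ take
$$A=\begin{bmatrix}W+1&-W&0\\W&-W&0\\1/\sqrt2&0&0\\W&0&-1\end{bmatrix},\qquad b=\begin{bmatrix}2\\0\\0\\W-1\end{bmatrix},\qquad x=\begin{bmatrix}1\\1-\frac1{2W}\\1\end{bmatrix}.$$
Denote the perturbed entries by $a_{ij}$ and $b_i$, and let $\varepsilon\le1/W$. The last equation is always satisfied exactly and determines $y_3$.

Let $q$ be the unit vector in the direction $(-a_{22},a_{12})$. Eliminating $y_2$ gives
$$y_1=\frac{q_1b_1}{2a_{31}}\Big(1-\frac{(s-1)^2}{1+s^2}\Big),\qquad s=\frac{q_1a_{11}+q_2a_{21}}{a_{31}}=1+O(W\varepsilon).$$
The first factor is $1+O(\varepsilon)$. So $y_1$ and $y_2$ change by $O(\varepsilon+W^2\varepsilon^2)$, and $y_3$ changes by $O(W\varepsilon+W^3\varepsilon^2)$. The two orders for $y_3$ are attained by perturbing $b_4$ alone and $a_{11}$ alone, respectively.

Suppose now that the two copies of $A$ in (1) may be perturbed independently. With $t=\varepsilon(W+1)$, consider
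$$A^{\mathrm T}\big(b-(A+te_1e_1^{\mathrm T})y\big)=0 .$$
Since $A^\dagger_{11}=1/2$ and $A^\dagger_{31}=W/2$, its solution has $y_3=1-Wt/(2+t)$. This is at most $0$ already for $\varepsilon=4/W^2$.

| Source of the estimate | Radius |
|---|---|
| First order prediction $1/c^{\sf ls}$ | $\Theta(W^{-1})$ |
| True value $R$, and the estimate from Theorem 1.2 | $\Theta(W^{-3/2})$ |
| Any bound valid for independent perturbations of the two copies of $A$ | $O(W^{-2})$ |

**Example 3: the factor $n$ on the right of Theorem 1.3 is needed.** Take the square system $x_1=1$, $x_{i+1}-x_i=0$. Its polynomials $D$ and $N_k$ are monomials in the perturbed entries, so $\delta=1$. Multiplying $b_1$ and the subdiagonal entries by $1+\varepsilon$ changes $x_n$ to $(1+\varepsilon)^n$. Hence $R\le1/(2n)$.

We do not claim that the factor on the left of Theorem 1.3, or the exponent in $K$, is optimal. The upper bound in Theorem 1.2 holds with high probability and is not a certificate. Whether a deterministic polynomial-time algorithm can give the same guarantee remains open.
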